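\documentclass[a4paper,12pt]{article}

\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{condNC}{Condition NC}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\nm}{\mathsf{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Cat}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Z}{\mathcal{Z}}

\title{Tempered posteriors and the limits of fixed priors\\ in binary regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

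\maketitle

\begin{abstract}
Raising the likelihood to a power $\alpha<1$, which amounts to using a data-dependent prior, simplifies the theory of posterior concentration. Can it achieve anything, in a well-specified model, that a better prior could not? We show that it can, in binary regression with an unrestricted covariate distribution. Let the log-odds be a bounded intercept plus a function in the unit ball of a reproducing kernel Hilbert space whose feature vectors form a bounded, non-precompact set; a Sobolev ball on the real line is an example. One truncated hierarchical Gaussian prior gives the minimax rate $n^{-1/4}$ for every $\alpha\in(0,1)$. For $\alpha=1$, every prior that depends on neither the covariates nor $n$ gives an arbitrarily slow rate at some fixed regression function and covariate distribution. More generally, for a bounded class with a free intercept, a prior of this kind with a uniformly consistent ordinary posterior exists if and only if the class is totally bounded in the supremum norm. Finally, we allow the prior to depend on $n$ in logistic regression of sufficiently high dimension, with coefficients and covariates in the unit ball. In adapting to the size of the covariates, the best prior on the coefficients loses a factor of exact order $n^{1/6}$ in squared error, whereas tempering loses only a constant.
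\end{abstract}

\section{Introduction}
\label{S:intro}

General theorems on posterior concentration make two demands of a prior. It must put enough mass near the truth, and it must put nearly all of its mass on a set of limited complexity \citep{schwartz1965,ggv2000}. The second demand disappears when the likelihood is raised to a power $\alpha<1$ \citep{walker.hjort.2001,zhang2006,bpy2019}. For this reason, many results in high-dimensional Bayesian statistics are now proved for such \emph{tempered} posteriors. Under misspecification, tempering is known to repair real failures \citep{grunwald.ommen.2017}. When the model is correct, it is tempting to regard it as a shortcut, and to suppose that more care with the prior would give the same conclusion with $\alpha=1$. The purpose of this paper is to show that this is not always so.

Our starting point is the work of \citet{martin.walker.2019}, who ask what can be gained by letting the prior depend on the data. Their adaptive rate theorem requires a regularization step. Its Type~1 version divides the prior by the $(1-\alpha)$th power of the likelihood, so that Bayes's formula returns the tempered posterior. They show that their empirical priors attain good rates in a range of examples. This leaves open whether the regularization is needed, and whether it yields any rate that is beyond the reach of fixed priors.

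The classical counterexamples do not settle the matter. \citet{bsw1999} in density estimation, and \citet{df1993} in binary regression, exhibit priors that charge every neighborhood of the truth and yet are inconsistent. These are statements about particular priors, and other priors for the same problems behave well. Lower bounds that hold for all priors are less common. \citet{hrs2015} bound the speed at which the posterior mass outside a ball can vanish. \citet{robins.ritov.1997} show that methods which ignore a known design can fail to estimate certain functionals; see also \citet{rbgk2014}. In learning theory, \citet{livni.moran.2020} show that no prior gives useful PAC-Bayes bounds for threshold classifiers under all covariate distributions, and the existence of a good distribution-independent prior has been tied to private learnability \citep{bns2019,mss2023}. The obstacle in this last line of work is a shortage of prior mass, which tempering does not cure. Separating $\alpha=1$ from $\alpha<1$ calls for a problem in which prior mass is plentiful and, nevertheless, every ordinary posterior fails.

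We find such problems in binary regression. Let $(X_i,Y_i)$, $i=1,\ldots,n$, be independent and identically distributed (iid), with
\begin{equation}
\label{eq:model}
X_i\sim Q,\qquad \prob(Y_i=1\mid X_i=x)=\Psi(g^\star(x)),\qquad \Psi(u)=(1+e^{-u})^{-1}.
\end{equation}
As usual, a prior is placed on the regression function, the analysis is conditional on the covariates, and nothing is assumed about $Q$. Call a prior \emph{fixed} if it depends on neither the data nor $n$. Our first theorem concerns kernel logistic regression with a bounded intercept, a bounded norm, and a bounded but non-precompact set of feature vectors. One fixed prior has a tempered posterior with the minimax rate $n^{-1/4}$, while no fixed prior has an ordinary posterior with any rate that is valid at every $(g^\star,Q)$. Our second theorem gives the exact extent of the difficulty. For a bounded class with a free intercept, some fixed prior is uniformly consistent if and only if the class is totally bounded in the supremum norm. Our third theorem shows that tuning the prior to $n$ does not close the gap. In logistic regression of sufficiently high dimension, the best prior on the coefficients pays a factor of order $n^{1/6}$ for not knowing the size of the covariates.

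The mechanism is simple to describe. Suppose that, on a large set of covariate values, the prior treats the success probabilities as iid draws from a random distribution $G$ with mean $\mu(G)$. If the posterior is to learn quickly that one of these values is exceptional, wherever it happens to be, then $G$ must have positive variance with positive probability. Now let $Q$ be spread so thinly that no covariate value is seen twice. A mixture of Bernoulli laws is a Bernoulli law, so the likelihood of $G$ involves only $\mu(G)$, and the data cannot drive the variance to zero. Under tempering, in contrast, a success contributes the factor $\int u^\alpha\,G(du)$. This is smaller than $\mu(G)^\alpha$ unless $G$ is degenerate, so the variance is penalized at every observation. A similar effect lies behind the example of \citet{df1993}. Our contribution is to show that no prior can avoid it: by Ramsey's theorem, every prior has approximately this form on suitable sets of covariate values.

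Section~\ref{S:results} states the three theorems, first for fixed priors and then for priors that depend on the sample size. Section~\ref{S:proofs} contains the proofs, which share one limiting argument. Examples follow in Section~\ref{S:examples}, and Section~\ref{S:discuss} discusses the scope of the results. The Appendix verifies the examples.

\section{Tempering and posterior concentration}
\label{S:results}

\subsection{Notation}
\label{SS:notation}

The covariate space $\X$ is an arbitrary set. A prior $\Pi$ is any probability measure on $\RR^\X$ with its product $\sigma$-field, that is, the law of any real-valued stochastic process. It need not be supported on the model. Throughout, $Q$ ranges over the countably supported distributions on $\X$. This removes all questions of measurability, and it only strengthens the negative results. With $L_n$ the Bernoulli likelihood and $\alpha\in(0,1]$, put
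\[
\Pi^n_\alpha(dg)\propto L_n(g)^\alpha\,\Pi(dg).
\]
The ordinary posterior is $\Pi^n=\Pi^n_1$. Write $\|\cdot\|_Q$ for the $L_2(Q)$ norm and
\[
d_Q(g,h)=\|\Psi(g)-\Psi(h)\|_Q\le\tfrac14\|g-h\|_Q .
\]
If $g$ and $h$ are bounded by 2, then also $\|g-h\|_Q\le10\,d_Q(g,h)$. The posterior risk is
\[
r_n^\alpha(\Pi;g^\star,Q)=\E^n_{g^\star,Q}\int d_Q^2(g,g^\star)\,\Pi^n_\alpha(dg),
\]
where the expectation is under \eqref{eq:model}. We omit $\alpha$ when it equals 1.

\subsection{Fixed priors}
\label{SS:fixed}

Let $\F$ be a non-empty class of functions from $\X$ to $[-1,1]$. The model for $g^\star$ is this class with an intercept added,
\begin{equation}
\label{eq:G}
\G=\{a+f:|a|\le1,\ f\in\F\}.
\end{equation}
For the first result, let $\Gamma$ be a positive semidefinite kernel on $\X$ with $\Gamma(x,x)\le1$, and let $\F$ be the unit ball of its reproducing kernel Hilbert space $\HH$. We need one condition on the kernel.

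\begin{condNC}
The set $\{\Gamma(x,\cdot):x\in\X\}$ is not totally bounded in $\HH$.
\end{condNC}

This holds for the Gaussian and Mat\'ern kernels on an unbounded domain, and for the linear kernel on an infinite-dimensional ball; see Section~\ref{S:examples}. Let $W$ be a centered Gaussian process with covariance $1+\Gamma$, and let $S$ be an independent standard exponential variable. Define $\Pi_\Gamma$ to be the law of $SW$ with its values truncated to $[-2,2]$.

\begin{thm}
\label{thm:separation}
Let $\F$ be the unit ball of $\HH$, and assume Condition~NC.
\begin{itemize}
\item[(a)] There is an absolute constant $C$ such that, for every $\alpha\in(0,1)$ and every $n$,
\[
\sup_{g^\star\in\G}\,\sup_Q\ \E^n_{g^\star,Q}\int\|g-g^\star\|_Q^2\,(\Pi_\Gamma)^n_\alpha(dg)\le\frac{C}{\alpha(1-\alpha)}\,n^{-1/2}.
\]
The order $n^{-1/2}$ is minimax, for this loss and for $d_Q^2$.
\item[(b)] For every fixed prior $\Pi$ and every positive sequence $\eps_n\to0$, there exist $g^\star\in\G$ and $Q$, not depending on $n$, such that
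\[
\liminf_{n\to\infty}\ \E^n_{g^\star,Q}\,\Pi^n(\{g:\|g-g^\star\|_Q\le\eps_n\})=0 .
\]
If the prior laws of $g(x)$, $x\in\X$, form a tight family, then the same holds with $d_Q(g,g^\star)$ in place of $\|g-g^\star\|_Q$.
\end{itemize}
\end{thm}

\begin{proof}
See Section~\ref{S:proofs}.
\end{proof}

\begin{remark}
\label{re:empirical}
The tempered posterior in (a) is the ordinary posterior for the empirical prior proportional to $L_n(g)^{\alpha-1}\,\Pi_\Gamma(dg)$, which is the Type~1 regularization of \citet{martin.walker.2019}. So an empirical prior attains the minimax rate here, and no fixed prior attains any rate. Part (a) follows from standard arguments, and the substance of the theorem is (b). Since (b) applies to $\Pi_\Gamma$ itself, the failure cannot be attributed to a lack of prior mass.
\end{remark}

Kernels are not essential to the negative conclusion. For a general class $\F$, say that a fixed prior is \emph{uniformly consistent} if
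\[
\bar r_n(\Pi):=\sup_{g^\star\in\G}\,\sup_Q\ r_n(\Pi;g^\star,Q)\to0 .
\]
Since $d_Q\le1$, this says that, for each $\eps>0$, the expected posterior probability of $\{d_Q(g,g^\star)>\eps\}$ vanishes uniformly. The true success probabilities are bounded away from 0 and 1, so using the Hellinger distance would give the same notion.

\begin{thm}
\label{thm:iff}
Let $\F$ be any non-empty class of functions from $\X$ to $[-1,1]$, and let $\G$ be as in \eqref{eq:G}. A uniformly consistent fixed prior exists if and only if $\F$ is totally bounded in the supremum norm.
\end{thm}

\begin{proof}
See Section~\ref{S:proofs}.
\end{proof}

\begin{remark}
\label{re:supnorm}
Bayesian regression results that hold for all covariate distributions are commonly obtained from bounds in the supremum norm \citep[e.g.,][]{vvvz2008}. Theorem~\ref{thm:iff} shows that, for ordinary posteriors, compactness in that norm is necessary. Theorem~\ref{thm:separation}(a) shows that, for tempered posteriors, it is not. The free intercept is used in the proof of necessity, although any non-degenerate bounded interval of intercepts would serve.
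\end{remark}

\subsection{Priors that depend on the sample size}
\label{SS:ndep}

One might respond by letting the prior depend on $n$. This can restore the worst-case rate; see Remark~\ref{re:tuned}. However, the information in a sample depends on the covariates as well as on $n$, and the same difficulty returns. We measure it in the most familiar setting.

Let $\X$ be the Euclidean unit ball in $\RR^d$, and let $g^\star(x)=\langle\beta^\star,x\rangle$ with $\|\beta^\star\|\le1$. Put $\tau(Q)=\int\|x\|^2\,Q(dx)$. When $d\ge n^{1/2}$, the minimax $d_Q^2$-risk over designs with $\tau(Q)\le\tau$, for $0<\tau\le1$, is of order
\[
b_n(\tau)=\min\{\tau,\ (\tau/n)^{1/2}\};
\]
this follows from Lemma~\ref{lem:assouad} and Theorem~\ref{thm:ndep}(a). For a prior $\Pi$ on the coefficient vector $\beta\in\RR^d$, define the risk ratio
\[
\kappa^\alpha_{n,d}(\Pi)=\sup_{\|\beta^\star\|\le1}\ \sup_{Q:\,\tau(Q)>0}\ \frac{r^\alpha_n(\Pi;g^\star,Q)}{b_n(\tau(Q))}.
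\]

\begin{thm}
\label{thm:ndep}
\begin{itemize}
\item[(a)] Let $\Pi$ be the prior under which $S$ is standard exponential and $\beta\mid S\sim\nm_d(0,S^2I_d)$. Then $\kappa^\alpha_{n,d}(\Pi)\le9/\{\alpha(1-\alpha)\}$ for all $n$, $d$, and $\alpha\in(0,1)$.
\item[(b)] There is an absolute constant $c>0$ such that, for each $n$ and all $d\ge d_0(n)$,
\[
c\,n^{1/6}\le\inf_\Pi\kappa^1_{n,d}(\Pi)\le2\,n^{1/6}.
\]
The infimum is over all probability measures on $\RR^d$, which may depend on $n$ and $d$.
\end{itemize}
\end{thm}

\begin{proof}
See Section~\ref{S:proofs}.
\end{proof}

\begin{remark}
\label{re:tuned}
By \eqref{eq:gaussian} below, the prior $\nm_d(0,n^{-1/2}I_d)$ has ordinary posterior risk at most $2n^{-1/2}$, so it is minimax when $\tau=1$. The loss in (b) comes from a conflict between two designs. A prior that can learn a coefficient from about $m$ informative observations must, under another design, keep a posterior risk of order at least $1/m$, however large $n$ is.
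\end{remark}

\section{Proofs}
\label{S:proofs}

\subsection{Preliminary lemmas}
\label{SS:lemmas}

The first lemma is a version of the principle that sequences of random variables have asymptotically exchangeable subsequences; see \citet{aldous1985}. Ramsey's theorem was used for lower bounds in learning theory by \citet{almm2019} and \citet{livni.moran.2020}.

\begin{lem}
\label{lem:ramsey}
For each $t\in\NN$, let $(V^t_k:k\in J_t)$ be random elements of a fixed compact metric space, where $J_t\subset\NN$ is finite and $|J_t|\to\infty$. Along a subsequence of $t$, there are indices $k^t_0<\cdots<k^t_{N_t}$ in $J_t$, with $N_t\to\infty$, such that $(V^t_{k^t_0},V^t_{k^t_1},\ldots)$ converges in finite-dimensional distributions to a conditionally iid sequence.
\end{lem}

\begin{proof}
Fix $N$. For each $j\le N+1$, the space of laws of $j$-tuples is compact, so it can be split into finitely many cells of Prokhorov diameter at most $1/N$. Color each increasing $j$-tuple of indices by the cell that contains its law. By the finite Ramsey theorem, applied successively for $j=1,\ldots,N+1$, if $t$ is large then $J_t$ has a subset of size $N+1$ on which each of these colorings is constant. Let $N\to\infty$, and pass to a subsequence along which all finite-dimensional laws converge. In the limiting sequence, all increasing $j$-tuples have the same law, for every $j$. By Ryll-Nardzewski's theorem \citep[Theorem~1.1]{kallenberg2005}, an infinite sequence with this property is conditionally iid.
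\end{proof}

Next we identify the posterior in such a limit. Let $\Cat_0$ be a finite, possibly empty, set of covariate values. For each $t$, let $\Pi_t$ be a prior, and let $x^t_0,\ldots,x^t_{N_t}$ be distinct points outside $\Cat_0$, with $N_t\to\infty$. Suppose that, under $\Pi_t$, the values of $\Psi(g)$ on $\Cat_0$ and at $x_0^t,x_1^t,\ldots$ converge in finite-dimensional distributions to $(U,V_0,V_1,\ldots)$, where
\begin{equation}
\label{eq:limit}
U\in(0,1)^{\Cat_0},\qquad (V_k)\text{ is iid with law $G$, given }(U,G),\qquad \prob(0<V_0<1)>0 .
\end{equation}
Here $G$ is a random distribution on $[0,1]$, with mean $\mu(G)$ and variance $v(G)$.

Put $\Cat=\Cat_0\cup\{0,*\}$, and fix a probability vector $w$ on $\Cat$. Let $Q_{t,N}$ give mass $w_c$ to each $c\in\Cat_0$, mass $w_0$ to $x_0^t$, and mass $w_*/N$ to each of $x^t_1,\ldots,x^t_N$. Merging these last $N$ points into the single category $*$ gives the \emph{collapsed experiment}. For $z\in[0,1]^\Cat$, its data $\D_n$ consist of $n$ iid pairs, each made of a category $c$ drawn from $w$ and a Bernoulli$(z_c)$ response. We write $\E_z$ for the corresponding expectation. Set
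\[
Z=(U,V_0,\mu(G)),\qquad T_z=\sum_{c\in\Cat}w_c(Z_c-z_c)^2+w_*\,v(G).
\]
Let $\prob(\cdot\mid\D_n)$ denote the posterior of $(U,V_0,G)$ in the Bayesian model in which the success probabilities are $Z$.

\begin{lem}
\label{lem:collapse}
Assume \eqref{eq:limit}, and fix $n$ and $z\in(0,1)^\Cat$. Let $g_t$ be functions such that $\Psi(g_t)$ tends to $z_c$ at each $c\in\Cat_0$, to $z_0$ at $x^t_0$, and to $z_*$ at $x^t_k$ for each $k\ge1$. Draw $n$ observations from $(g_t,Q_{t,N})$, and then draw $g$ from the ordinary posterior of $\Pi_t$. As $t\to\infty$ and then $N\to\infty$, the law of $d^2_{Q_{t,N}}(g,g_t)$ converges weakly to $\E_z\,\prob(T_z\in\cdot\mid\D_n)$.
\end{lem}

\begin{proof}
Fix $N$, and identify $x^t_k$ with $k$. There are finitely many possible data sets, and their probabilities converge as $t\to\infty$. For each of them, the likelihood is a bounded continuous function of the success probabilities. Its expectation under the limit law is positive, because its conditional expectation given $(U,G)$ is positive whenever $G$ charges $(0,1)$. Hence the posteriors converge weakly to the posterior computed from the limit law, and the squared distance becomes
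\[
\sum_{c\in\Cat_0}w_c(U_c-z_c)^2+w_0(V_0-z_0)^2+\frac{w_*}{N}\sum_{k=1}^N(V_k-z_*)^2 .
\]
The probability that one of the points $1,\ldots,N$ is sampled twice is at most $n^2/N$. Outside this event, exchangeability lets us relabel the sampled points among them as $1,\ldots,j$. The posterior of $(U,G,V_0,V_1,\ldots)$ then does not depend on $N$, and it is absolutely continuous with respect to the prior. By the strong law of large numbers, the display converges to $T_z$ almost surely under this posterior. Finally, integrating out $V_1,\ldots,V_j$, given $(U,V_0,G)$, replaces each factor $V_k^y(1-V_k)^{1-y}$ in the likelihood by $\mu(G)^y\{1-\mu(G)\}^{1-y}$. So the posterior of $(U,V_0,G)$ is $\prob(\cdot\mid\D_n)$.
\end{proof}

To locate a bad value of $z$, we draw it from the prior, as in \citet{doob1949}.

\begin{lem}
\label{lem:average}
Let $A$ and $B$ be events determined by $(U,V_0,G)$, with $\prob(A)>0$, and let $\lambda$ be the law of $Z$ given $A$. For every $n$,
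\[
\int\E_z\prob(B\mid\D_n)\,\lambda(dz)\le\frac{\prob(B)}{\prob(A)}\qquad\text{and}\qquad\int\E_z\prob(A\mid\D_n)\,\lambda(dz)\ge\prob(A).
\]
\end{lem}

\begin{proof}
Given $(U,V_0,G)$, the law of $\D_n$ depends only on $Z$. The first integral therefore equals $\E\{1_A\,\prob(B\mid\D_n)\}/\prob(A)$, and we may drop the indicator. The second equals $\E\{\prob(A\mid\D_n)^2\}/\prob(A)$, and Jensen's inequality applies.
\end{proof}

The remaining two lemmas are standard. Let $R_n(g)=L_n(g)/L_n(g^\star)$, let $K$ denote Kullback--Leibler divergence, and put $K_Q(g)=-n^{-1}\E^n_{g^\star,Q}\log R_n(g)$. Pinsker's inequality and the bound $\Psi'\le1/4$ give
\begin{equation}
\label{eq:kl}
2\,d_Q^2(g,g^\star)\le K_Q(g)\le\tfrac18\|g-g^\star\|_Q^2 .
\end{equation}
The next bound is of the kind given by \citet{zhang2006} and \citet{alquier.ridgway.2020}.

\begin{lem}
\label{lem:tempered}
For $\alpha\in(0,1)$ and any probability measures $\Pi$ and $\rho$ on $\RR^\X$,
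\[
r_n^\alpha(\Pi;g^\star,Q)\le\frac{2}{\alpha(1-\alpha)}\Bigl\{\frac18\int\|g-g^\star\|_Q^2\,\rho(dg)+\frac{K(\rho,\Pi)}{n}\Bigr\}.
\]
\end{lem}

\begin{proof}
The function $q\mapsto q^\alpha p^{1-\alpha}+(1-q)^\alpha(1-p)^{1-\alpha}$ has value 1 and slope 0 at $q=p$, and its second derivative is at most $-\alpha(1-\alpha)$. Hence $\E R_n(g)^\alpha\le e^{-h(g)}$, where $h(g)=\frac12\alpha(1-\alpha)\,n\,d_Q^2(g,g^\star)$. By Jensen's inequality,
\[
\int h\,d\Pi^n_\alpha\le\log\int e^hR_n^\alpha\,d\Pi-\log\int R_n^\alpha\,d\Pi .
\]
The first term on the right has non-positive expectation. For the second, use $\log\int R_n^\alpha\,d\Pi\ge\alpha\int\log R_n\,d\rho-K(\rho,\Pi)$, take expectations, and apply \eqref{eq:kl}.
\end{proof}

\begin{lem}
\label{lem:assouad}
Let $c_0,\tau\in(0,1]$ and $D=\lceil(n\tau)^{1/2}\rceil$, and let $Q$ give mass $\tau/D$ to each of $D$ points. Suppose that, for every choice of signs, the model contains a function that equals $\pm c_0D^{-1/2}$ at these points and vanishes on the rest of the support of $Q$. Then every estimator, randomized or not, has maximal $d_Q^2$-risk at least $c_0^2\,b_n(\tau)/288$.
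\end{lem}

\begin{proof}
This is Assouad's argument \citep[Chap.~2]{tsybakov2009}. By \eqref{eq:kl}, changing one sign changes the law of the data by at most $1/2$ in Kullback--Leibler divergence, and hence by at most $1/2$ in total variation. It changes the success probability at that point by at least $c_0D^{-1/2}/3$. Under uniformly random signs, each point therefore contributes at least $\frac14(\tau/D)\,c_0^2/(36D)$ to the risk. Sum over the points, and use $\tau/D\ge b_n(\tau)/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:separation}}

Condition~NC enters through the following interpolation property.

\begin{lem}
\label{lem:riesz}
Under Condition~NC, there are distinct points $x_1,x_2,\ldots$ and $c_0\in(0,1]$ with the following property. For each $\theta\in\ell_2$ with $\|\theta\|\le c_0$, some $f\in\F$ satisfies $f(x_k)=\theta_k$ for all $k$.
\end{lem}

\begin{proof}
Choose $\phi_k=\Gamma(x_k,\cdot)$ at mutual distances greater than some $\delta\in(0,1]$, and pass to a subsequence with a weak limit $\phi$. Let $P$ be the orthogonal projection onto $\phi^\perp$. Then $P\phi_k\to0$ weakly, and $\liminf\|P\phi_k\|=\liminf\|\phi_k-\phi\|\ge\delta/2$. Along a further subsequence,
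\[
\|P\phi_k\|^2\ge\delta^2/8\quad\text{and}\quad\sum_{k\ne l}|\langle P\phi_k,P\phi_l\rangle|\le\delta^2/16 .
\]
The Gram matrix $\Sigma$ of the vectors $P\phi_k$ is then a bounded operator on $\ell_2$, and $\Sigma\ge(\delta^2/16)I$. The function $f=\sum_k(\Sigma^{-1}\theta)_kP\phi_k$ satisfies $f(x_k)=\langle f,P\phi_k\rangle=\theta_k$ and $\|f\|^2=\langle\theta,\Sigma^{-1}\theta\rangle\le16\|\theta\|^2/\delta^2$. Take $c_0=\delta/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(a)]
Let $0<s\le1$. Let $\rho$ be the law of the truncation of $g^\star+SW$, where $S$ is conditioned to lie in $[s,2s]$. This event has probability at least $se^{-2}\ge e^{-3/s^2}$. The squared norm of $g^\star$ in the reproducing kernel Hilbert space of $1+\Gamma$ is at most 2. By the Cameron--Martin formula, and since truncation increases neither divergences nor distances to $g^\star$,
\begin{equation}
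\label{eq:rho}
K(\rho,\Pi_\Gamma)\le4/s^2\qquad\text{and}\qquad\int\|g-g^\star\|_Q^2\,\rho(dg)\le8s^2 .
\end{equation}
With $s=n^{-1/4}$, Lemma~\ref{lem:tempered} gives $r_n^\alpha\le10\,n^{-1/2}/\{\alpha(1-\alpha)\}$. All the functions involved are bounded by 2, so $\|g-g^\star\|_Q\le10\,d_Q(g,g^\star)$, and the upper bound follows. The minimax claim follows from Lemma~\ref{lem:riesz} and from Lemma~\ref{lem:assouad} with $\tau=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:separation}(b)]
We use a category argument, in the spirit of \citet{freedman1965}. Identify the point $x_k$ of Lemma~\ref{lem:riesz} with $k$. Let $\M$ be the set of triples $(a,\theta,Q)$ such that $|a|\le1$, $\|\theta\|\le c_0$, and $Q$ is a distribution on $\NN$. It is a closed subset of $\RR\times\ell_2\times\ell_1$, and hence complete. To each triple there corresponds a $g^\star\in\G$ with $g^\star(k)=a+\theta_k$. Put
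\[
h_n(a,\theta,Q)=\E^n_{g^\star,Q}\,\Pi^n(\|g-g^\star\|_Q\le\eps_n).
\]
The law of the data is continuous on $\M$ in total variation. The posterior for a given data set does not depend on the triple. For each $g$, the norm $\|g-g^\star\|_Q$ is lower semicontinuous on $\M$, by Fatou's lemma. Thus $h_n$ is upper semicontinuous, and
\[
O_j=\{(a,\theta,Q):h_n(a,\theta,Q)<1/j\text{ for some }n\ge j\}
\]
is open. By Baire's theorem, it suffices to show that each $O_j$ is dense.

Fix $j$. Consider a triple $(a^0,\theta^0,Q^0)$ such that $|a^0|<1$, $\|\theta^0\|<c_0$, the support of $Q^0$ is $\Cat_0=\{1,\ldots,L\}$, and $\theta^0$ vanishes off $\Cat_0$. Such triples are dense. Given a small $\eta>0$, we will find a point of $O_j$ within distance $O(\eta)$ of this one.

Let $U=(\Psi(g(k)):k\in\Cat_0)$, and apply Lemma~\ref{lem:ramsey} to the pairs $(U,\Psi(g(k)))$, $L<k\le L+t$, under $\Pi$. This gives points $x^t_0,x^t_1,\ldots$ and a limit $(U,V_0,V_1,\ldots)$ with the first two properties in \eqref{eq:limit}.

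\emph{Case 1: the third property in \eqref{eq:limit} fails.} Then $|g(x^t_0)|\to\infty$ in $\Pi$-probability. Keep $(a^0,\theta^0)$, take $n=j$, and let $Q=(1-\zeta)Q^0+\zeta\,\delta_{x_0^t}$, where $0<\zeta<\min\{\eta,1/(2j^2)\}$. With probability greater than $1-1/(2j)$, all the covariates fall in $\Cat_0$. There are finitely many such data sets, and each has a posterior that is absolutely continuous with respect to $\Pi$. Since $\|g-g^\star\|_Q\ge\zeta^{1/2}|g(x^t_0)-a^0|$, we get $h_n<1/j$ for large $t$.

\emph{Case 2: \eqref{eq:limit} holds.} Take $w_c=(1-2\eta)Q^0(\{c\})$ for $c\in\Cat_0$, and $w_0=w_*=\eta$. A vector $z\in(0,1)^\Cat$ determines $(a,\theta)$ by the requirement that the success probability be $z_c$ at $c\in\Cat_0$, $z_0$ at $x^t_0$, and $z_*$ everywhere else. Let $z^0$ be the vector for which $a=a^0$ and $\theta$ is $\theta^0$ with an extra entry $\eta$ at $x_0^t$. Choose an open box $\Z$ around $z^0$ and a number $\gamma>0$, neither depending on $t$, such that every $z\in\Z$ satisfies $|z_0-z_*|>2\gamma$ and gives an admissible $(a,\theta)$ within $2\eta$ of $(a^0,\theta^0)$. Since $d_Q(g,g^\star)\le\|g-g^\star\|_Q$, Lemma~\ref{lem:collapse} and the portmanteau theorem give
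\[
\limsup_{N\to\infty}\,\limsup_{t\to\infty}\ h_n(a,\theta,Q_{t,N})\le H_n(z):=\E_z\,\prob(T_z\le\eps_n^2\mid\D_n).
\]
It remains to find $n\ge j$ and $z\in\Z$ with $H_n(z)<1/j$.

Let $\xi_n=\eps_n/(\min_cw_c)^{1/2}$, which tends to zero. On $\{T_z\le\eps_n^2\}$, we have $\max_c|Z_c-z_c|\le\xi_n$ and $v(G)\le\xi_n^2$. If $\prob(Z\in\Z)=0$, it follows that $H_n(z^0)=0$ for large $n$. Suppose instead that $\prob(Z\in\Z)>0$. For large $n$ and every $z\in\Z$, the event $\{T_z\le\eps_n^2\}$ is contained in
\[
B_n=\{|V_0-\mu(G)|>\gamma,\ v(G)\le\xi_n^2\}.
\]
Since $V_0$ is a draw from $G$, Chebyshev's inequality gives $\prob(B_n)\le\xi_n^2/\gamma^2$. By Lemma~\ref{lem:average} with $A=\{Z\in\Z\}$,
\[
\inf_{z\in\Z}H_n(z)\le\frac{\xi_n^2}{\gamma^2\,\prob(Z\in\Z)}\to0 .
\]
Thus $O_j$ is dense, which proves the first claim.

If the prior marginals are tight, then Case~1 cannot occur. The rest of the argument applies unchanged when $h_n$ is defined with $d_Q$.
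\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}

A class that is not totally bounded must contain functions with an exceptional value at an arbitrarily late member of a sequence.

\begin{lem}
\label{lem:spike}
If $\F$ is not totally bounded, then there are distinct points $x_k\in\X$, functions $f_j\in\F$, and numbers $\ell\ne\ell'$ such that
\[
|f_j(x_j)-\ell'|\le1/j\qquad\text{and}\qquad|f_j(x_k)-\ell|\le1/j\quad\text{for all }k>j .
\]
\end{lem}

\begin{proof}
If $\X$ were totally bounded under the pseudometric $\sup_{f\in\F}|f(x)-f(x')|$, then $\F$ would be totally bounded, as one sees by discretizing its values on a finite net. So there are $\delta>0$, points $x_k$, and functions $f_{kl}\in\F$ with $|f_{kl}(x_k)-f_{kl}(x_l)|>2\delta$ for $k\ne l$. Pass to a subsequence of the points along which each of these countably many functions converges. For any two remaining points $x_k$ and $x_l$, the function $f_{kl}$ differs from its limit by more than $\delta$ at one of them. After discarding at most one point, we therefore have, for each $j$, a function $f_j\in\F$ such that $\ell_j=\lim_kf_j(x_k)$ exists and $|f_j(x_j)-\ell_j|>\delta$. Pass to a subsequence along which $\ell_j\to\ell$ and $f_j(x_j)\to\ell'$, and thin it recursively to obtain the stated bounds.
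\end{proof}

A prior may push its success probabilities toward 0 or 1 along this sequence, in which case \eqref{eq:limit} fails. We get around this by conditioning on a few observations. For a data set $\D$, write $\Pi_\D$ for the posterior given $\D$, regarded as a new prior.

\begin{lem}
\label{lem:condition}
For every data set $\D$ of size $m$ and every $n\ge m$,
\[
\bar r_n(\Pi_\D)\le2(20e)^m\,\bar r_{n+m}(\Pi).
\]
\end{lem}

\begin{proof}
Let $x'_1,\ldots,x'_m$ be the covariates in $\D$. Given $g^\star\in\G$ and $Q$, put $Q'=(nQ+\sum_i\delta_{x'_i})/(n+m)$. Generate each of $n+m$ covariates from $Q'$ by first selecting one of its $m+1$ components. The probability that each of the $m$ point masses is selected exactly once is
\[
\frac{(n+m)!}{n!\,(n+m)^m}\Bigl(\frac{n}{n+m}\Bigr)^n\ge(2e)^{-m}.
\]
Given this, the $m$ responses agree with $\D$ with probability at least $\Psi(-2)^m\ge10^{-m}$. On the resulting event, the other $n$ observations are iid from $(g^\star,Q)$, and the posterior is the one obtained from these observations and the prior $\Pi_\D$. Since $d_{Q'}^2\ge d_Q^2/2$, the claim follows.
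\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
\emph{Necessity.} Suppose that $\F$ is not totally bounded and that $\bar r_n(\Pi)\to0$. Take $x_k$, $f_j$, $\ell$, and $\ell'$ from Lemma~\ref{lem:spike}. Fix $m$ with $\bar r_m(\Pi)\le1/1600$, and fix any $g^\star\in\G$. By considering the uniform design on $x_{t+1},\ldots,x_{2t}$, we find a data set $\D^t$ of size $m$ such that $\Pi_t=\Pi_{\D^t}$ satisfies
\[
\frac1t\sum_{k=t+1}^{2t}\int\{\Psi(g(x_k))-\Psi(g^\star(x_k))\}^2\,\Pi_t(dg)\le\frac1{1600}.
\]
At least half of the summands are at most $1/800$. Let $J_t$ be the set of their indices. By Chebyshev's inequality,
\[
\Pi_t\{1/20\le\Psi(g(x_k))\le19/20\}\ge1/2,\qquad k\in J_t .
\]
Apply Lemma~\ref{lem:ramsey} to $\Psi(g(x_k))$, $k\in J_t$, under $\Pi_t$, and set $x^t_i=x_{k^t_i}$. By the last display, the limit satisfies \eqref{eq:limit}, with $\Cat_0$ empty.

For $|a|\le1$, the functions $g_t=a+f_{k_0^t}$ belong to $\G$. They meet the hypothesis of Lemma~\ref{lem:collapse} with $z_0=\Psi(a+\ell')$ and $z_*=\Psi(a+\ell)$. Lemmas~\ref{lem:collapse} and~\ref{lem:condition} then give, for each such $z$, every $w$, and $n\ge m$,
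\begin{equation}
\label{eq:inherit}
\E_z\,\E(T_z\mid\D_n)\le\delta_n:=2(20e)^m\,\bar r_{n+m}(\Pi)\to0 .
\end{equation}

First take $a=0$ and $w_0=w_*=1/2$. The posterior is absolutely continuous with respect to the prior, so \eqref{eq:inherit} implies that $\prob(T_z\le\eta)>0$ for every $\eta>0$. For small $\eta$, this event forces $V_0\ne\mu(G)$ and $\mu(G)\in I$, where $I=[\Psi(\ell-1),\Psi(\ell+1)]$. But $V_0=\mu(G)$ almost surely on $\{v(G)=0\}$. Hence there is $v_0>0$ such that
\[
A=\{\mu(G)\in I,\ v(G)\ge v_0\}
\]
has positive probability.

Now take $w_*=1$. Then $\E_z$ and $T_z$ depend only on $z_*$, and $T_z\ge v_01_A$. As $a$ varies, $z_*$ covers $I$. So \eqref{eq:inherit} gives $v_0\,\E_z\prob(A\mid\D_n)\le\delta_n$ whenever $z_*\in I$. The second inequality in Lemma~\ref{lem:average} yields $v_0\prob(A)\le\delta_n$ for all $n\ge m$, which is a contradiction.

\emph{Sufficiency.} Suppose that $\F$, and hence $\G$, is totally bounded. Let $\Pi$ be supported on a countable dense subset of $\G$, with an atom at each of its points. Given $\eta>0$, choose an $\eta$-net consisting of $M$ atoms, and let $\pi_0$ be the smallest of their masses. The log-likelihood of one observation is 1-Lipschitz in $g(x)$, and its values at two members of $\G$ differ by at most 4. Therefore, for all $g^\star\in\G$ and all $Q$,
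\[
\E\sup_{g\in\G}\bigl|n^{-1}\log R_n(g)+K_Q(g)\bigr|\le2\eta+4Mn^{-1/2}.
\]
Since $K(\Pi^n,\Pi)\ge0$, we also have $\int\log R_n\,d\Pi^n\ge\log\int R_n\,d\Pi\ge\log\pi_0-n\eta$. Together with \eqref{eq:kl}, these bounds give
\[
2\,\bar r_n(\Pi)\le3\eta+4Mn^{-1/2}+n^{-1}\log(1/\pi_0).
\]
Let $n\to\infty$ and then $\eta\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ndep}}

\begin{proof}[Proof of the upper bounds]
Write $\tau=\tau(Q)$. For part (a), suppose first that $n\tau\ge1$. Let $\rho$ be the law of $\beta^\star+\beta$, where $\beta$ is drawn from the prior with $S$ conditioned to lie in $[s,2s]$, and $s=(n\tau)^{-1/4}$. As in \eqref{eq:rho}, the expression in braces in Lemma~\ref{lem:tempered} is at most $s^2\tau/2+4/(ns^2)=4.5\,b_n(\tau)$. If $n\tau<1$, take $\rho=\Pi$, for which the expression is at most $3\tau/8$.

For part (b), let $\Pi=\nm_d(0,s^2I_d)$. We use a leave-one-out argument, as in \citet{bousquet.elisseeff.2002}. Take $n+1$ observations, and let $l_i(\beta)$ be the negative log-likelihood ratio of $\beta$ against $\beta^\star$ for the $i$th. It is convex and $\|X_i\|$-Lipschitz. Let $\Pi^{-i}$ be the posterior with that observation removed, and put $\pi_u\propto e^{-ul_i}\,\Pi^{-i}$ for $0\le u\le1$. The negative log-density of $\pi_u$ has Hessian at least $s^{-2}I_d$. By the inequality of \citet{brascamp.lieb.1976}, the variance under $\pi_u$ of a function with Lipschitz constant $L$ is then at most $s^2L^2$. Hence
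\[
\int l_i\,d\Pi^{-i}-\int l_i\,d\Pi^{n+1}=\int_0^1\mathrm{Var}_{\pi_u}(l_i)\,du\le s^2\|X_i\|^2 .
\]
The first term on the left has expectation $\E\int K_Q\,d\Pi^n$. Moreover, $\Pi^{n+1}$ minimizes $\int\sum_il_i\,d\rho+K(\rho,\Pi)$ over $\rho$. Averaging over $i$ gives, for any fixed $\rho$,
\[
\E\int K_Q\,d\Pi^n\le s^2\tau+\int K_Q\,d\rho+\frac{K(\rho,\Pi)}{n+1}.
\]
Taking $\rho=\nm_d(\beta^\star,s^2I_d)$ or $\rho=\Pi$, and using \eqref{eq:kl}, we obtain
\begin{equation}
\label{eq:gaussian}
r_n(\Pi;g^\star,Q)\le s^2\tau+\min\{\tau,\ 1/(ns^2)\}.
\end{equation}
Let $s=n^{-1/6}$. Each of the two terms is at most $\tau$, and each is at most $n^{1/6}(\tau/n)^{1/2}$. Thus $\kappa^1_{n,d}(\Pi)\le2n^{1/6}$.
\end{proof}

For the lower bound, we first show that any competitive prior is, on a suitable subspace, close to a scale mixture of normals.

\begin{lem}
\label{lem:clt}
Fix $n$. Let $\Pi_t$ be priors on $\RR^{d_t}$, with $d_t\to\infty$ and $\kappa^1_{n,d_t}(\Pi_t)\le\kappa<\infty$. Along a subsequence, there are orthonormal vectors $e^t_*,e^t_0,\ldots,e^t_{N_t}$, with $N_t\to\infty$, such that the coordinates of $\beta$ along them converge in finite-dimensional distributions to $(S\xi_*,S\xi_0,S\xi_1,\ldots)$. Here the $\xi$'s are iid standard normal, and $S\in[0,\infty)$ is a random variable independent of them.
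\end{lem}

\begin{proof}
Let $e$ be a unit vector, and take $\beta^\star=0$ and $Q=\delta_{\eta e}$. The risk is at most $\kappa\eta^2$. As $\eta\to0$, the density of the posterior with respect to the prior tends to 1 pointwise, for each of the finitely many response vectors. Since $\Psi'(0)=1/4$, Fatou's lemma gives
\begin{equation}
\label{eq:moment}
\int\langle\beta,e\rangle^2\,\Pi_t(d\beta)\le16\kappa .
\end{equation}
Apply Lemma~\ref{lem:ramsey} to $\Psi(\beta_k)$, $k\le d_t$. By \eqref{eq:moment}, the selected coordinates of $\beta$ are tight, so they converge to a real-valued, conditionally iid sequence. Let $M$ and $S^2$ be its conditional mean and variance. Applying \eqref{eq:moment} to the normalized sum of $j$ coordinates gives $\E S^2+j\,\E M^2\le16\kappa$ for every $j$. So $M=0$ and $S<\infty$ almost surely.

By the central limit theorem, applied conditionally, the normalized sums of the limiting sequence over disjoint blocks of length $j$ converge jointly to $(S\xi_*,S\xi_0,\ldots)$ as $j\to\infty$. The corresponding sums of coordinates of $\beta$ are its inner products with orthonormal vectors. A diagonal choice of $j$ and $t$ completes the proof.
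\end{proof}

\begin{proof}[Proof of the lower bound]
It suffices to show that the hypotheses of Lemma~\ref{lem:clt}, with $\kappa>0$, imply $\kappa\ge2cn^{1/6}$ for an absolute constant $c>0$. Put $m=\lceil(200\kappa)^2\rceil$. If $m>n$, then $\kappa>n^{1/2}/200$ and we are done, so assume that $m\le n$.

\emph{A rarely observed direction.} Take $\beta^\star=e^t_*$, and let $Q$ give mass $\tau=m/n$ to $e^t_*$ and the rest to the origin. Observations at the origin carry no information. In the limit $t\to\infty$, we have the prior $B=S\xi_*$ on a scalar log-odds whose true value is 1. The number $\nu$ of informative observations is binomial with mean $m$. Since $b_n(\tau)=\tau m^{-1/2}$, the expected posterior mean of $\{\Psi(B)-\Psi(1)\}^2$ is at most $\kappa m^{-1/2}\le1/200$. As $\Psi(1)-\Psi(1/2)>1/10$, the expected posterior probability of $\{B\ge1/2\}$ is at least $1/2$.

We claim that $\prob(B\ge1/2)\ge e^{-8m}$. If $\prob(|B|\le1)<1/2$, this follows from the symmetry of $B$. Otherwise the marginal likelihood of the informative observations is at least $\frac124^{-\nu}$, because $\Psi(-1)>1/4$. Since $\prob(\nu>4m)\le1/4$, we get
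\[
\tfrac12\le\tfrac14+2\cdot4^{4m}\,\prob(B\ge1/2),
\]
which proves the claim. With $s_0=1/(8m^{1/2})$, the normal tail bound gives $\prob(B\ge1/2,\,S<s_0)\le\frac12e^{-8m}$. Therefore
\begin{equation}
\label{eq:coarse}
\prob(S\ge s_0)\ge\tfrac12e^{-8m}.
\end{equation}

\emph{A diffuse design.} Put $x^t_k=(e^t_*+e^t_k)/\sqrt2$ and $\sigma=S/\sqrt2$. Then \eqref{eq:limit} holds with $\Cat_0$ empty, and $G$ is the conditional law of $\Psi(\sigma(\xi_*+\xi_0))$ given $(\sigma,\xi_*)$. Take $w_*=1$, and let $I=[0.60,0.66]$. Every $z_*\in I$ is the common success probability of the points $x^t_k$ under some $\beta^\star=ue^t_*$ with $0<u<1$. The covariates have unit norm, so Lemma~\ref{lem:collapse} gives
\begin{equation}
\label{eq:diffuse}
\E_z\,\E(T_z\mid\D_n)\le\kappa n^{-1/2},\qquad z_*\in I .
\end{equation}

We next bound the probability of $A=\{\mu(G)\in I\}$ from below. For fixed $\sigma>0$, consider the increasing function $y\mapsto\E\Psi(\sigma(y+\xi_0))$. It equals $1/2$ at zero. Its derivative is $\E\{\xi_0\Psi(\sigma(y+\xi_0))\}\le1$. At $y=2+2/\sigma$, it is at least $\Psi(2)\,\prob(\xi_0\ge-2)>0.8$. So the preimage of $I$ is an interval of length at least $0.06$ inside $[0,2+2/\sigma]$. When $S\ge s_0$, we have $2+2/\sigma\le25m^{1/2}$. Together with \eqref{eq:coarse}, this gives
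\begin{equation}
\label{eq:PA}
\prob(A)\ge e^{-C_1m}
\end{equation}
for an absolute constant $C_1$.

Now let $0<\eps\le1/100$, and let $B_\eps$ be the event that $T_z\le\eps^2$ for some $z_*\in I$. On $B_\eps$, the law $G$ puts mass at most $1/9$ farther than $3\eps$ from $\mu(G)$. Since $\prob(\xi_0\ge1)>1/9$, both of the numbers $\Psi(\sigma(\xi_*\pm1))$ lie within $3\eps$ of $\mu(G)$, and hence in $[0.56,0.70]$. On this interval, $\Psi^{-1}$ is 5-Lipschitz and exceeds $0.24$. It follows that $\sigma\le15\eps$ and $\sigma\xi_*\ge0.24$, so $\xi_*\ge1/(100\eps)$. Thus
\[
\prob(B_\eps)\le\exp\{-1/(2\cdot10^4\eps^2)\}.
\]
By \eqref{eq:PA}, we have $\prob(B_\eps)\le\prob(A)/2$ when $\eps^2=c_1/m$, for a small absolute constant $c_1$. Lemma~\ref{lem:average} then provides $z_*\in I$ with $\E_z\prob(B_\eps\mid\D_n)\le1/2$. For this value, the left side of \eqref{eq:diffuse} is at least $c_1/(2m)$. Hence
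\[
\kappa\{(200\kappa)^2+1\}\ge\tfrac12c_1n^{1/2},
\]
which gives $\kappa\ge2cn^{1/6}$.
\end{proof}

\section{Examples}
\label{S:examples}

In each example, the model is \eqref{eq:G} for the stated class $\F$.

\subsection{A factor with many levels}

Let the covariate take values in $\X=\NN$, and let the level effects satisfy $\sum_xf(x)^2\le1$. This is the kernel model with $\Gamma(x,x')=1(x=x')$. Apart from the truncation, $\Pi_\Gamma$ is a random-effects prior with an unknown variance component.

\begin{prop}
\label{prop:factor}
Both parts of Theorem~\ref{thm:separation} hold for this model. No fixed prior is uniformly consistent even for the smaller class $\F$ consisting of the indicators of single levels.
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

The smaller model has one real parameter and one integer parameter. Even so, no fixed prior can be ready for an exceptional level at an unknown position and also become sure, at a uniform rate, that the other levels are alike.

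\subsection{Smooth regression functions}

Let $\X$ be a non-empty subset of $\RR^p$, and let $\Gamma(x,x')=\gamma(x-x')$. Here $\gamma$ is continuous and positive definite, $\gamma(0)=1$, and $\gamma$ vanishes at infinity. This covers the Gaussian and Mat\'ern kernels, and so Sobolev balls of smoothness greater than $p/2$.

\begin{prop}
\label{prop:smooth}
A uniformly consistent fixed prior exists if and only if $\X$ is bounded. If $\X$ is unbounded, then both parts of Theorem~\ref{thm:separation} hold.
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

Thus the separation already occurs with one real covariate and an analytic regression function. In particular, the customary assumption of a bounded covariate domain cannot simply be dropped from distribution-free results for ordinary posteriors.

\subsection{Functional covariates}

Let $\X$ be the unit ball of an infinite-dimensional Hilbert space, and let $\F$ consist of the maps $x\mapsto\langle\beta,x\rangle$ with $\|\beta\|\le1$.

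\begin{prop}
\label{prop:functional}
Both parts of Theorem~\ref{thm:separation} hold for this model.
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

Every prior under which $g(x)=a+\langle\beta,x\rangle$, with $\beta$ a random element of the Hilbert space, has tight marginals. For all such priors, the slow rate in Theorem~\ref{thm:separation}(b) therefore holds on the probability scale as well.

\subsection{Shape constraints and change points}

Theorem~\ref{thm:iff} also applies on a compact interval, when the class is not equicontinuous.

\begin{prop}
\label{prop:shape}
Let $\X=[0,1]$. No fixed prior is uniformly consistent when $\F$ is the class of non-increasing functions bounded by 1, the class of convex functions bounded by 1, or the class of indicators of the intervals $[0,u]$.
\end{prop}

\begin{proof}
See the Appendix.
\end{proof}

We do not claim that tempering helps for these three classes.

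\section{Conclusion}
\label{S:discuss}

The regularization used by \citet{martin.walker.2019} can do more than shorten a proof. In well-specified binary regression with a bounded kernel satisfying Condition~NC, any fixed amount of it gives the minimax rate for a suitable prior. Without it, no fixed prior has a rate that is valid for all regression functions and covariate distributions. The reason is that Bayes's formula averages the likelihood over the prior, and so it cannot penalize variation in the success probabilities that averages out.

Some limits of these results should be kept in mind. They concern the posterior distribution, and they give no lower bound for the posterior mean. They assume that the prior on the regression function is proper and is chosen without looking at the covariates. A joint prior that makes $g$ and $Q$ dependent induces a covariate-dependent prior on $g$, and is not covered. The unfavorable designs are very diffuse, and we have not estimated the dimension $d_0(n)$ in Theorem~\ref{thm:ndep}. The lower bounds also use the fact that mixtures of Bernoulli laws are Bernoulli, so they do not carry over as they stand to normal responses.

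Two questions seem worth pursuing. One is the size of the gap between ordinary and tempered posteriors for response families that are not closed under mixing. The other is whether the factor $n^{1/6}$ persists when the prior in Theorem~\ref{thm:ndep} may be placed on nonlinear functions.

\appendix

\section{Details for the examples}

\subsection{Proof of Proposition~\ref{prop:factor}}

The functions $\Gamma(x,\cdot)$ are orthonormal, so Condition~NC holds. The indicators of distinct levels are at distance 1 from one another in the supremum norm, so the second claim follows from Theorem~\ref{thm:iff}.

\subsection{Proof of Proposition~\ref{prop:smooth}}

We have $\|\Gamma(x,\cdot)-\Gamma(x',\cdot)\|_\HH^2=2-2\gamma(x-x')$. If $\X$ is unbounded, choose points $x_k$ recursively so that $\gamma(x_k-x_l)\le1/2$ for $k\ne l$. Then Condition~NC holds. By Lemma~\ref{lem:riesz}, $\F$ is not totally bounded, so Theorem~\ref{thm:iff} rules out uniform consistency.

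If $\X$ is bounded, then the inequality $|f(x)-f(x')|^2\le2-2\gamma(x-x')$ shows that $\F$ is uniformly equicontinuous on a totally bounded set. It is therefore totally bounded, and Theorem~\ref{thm:iff} provides a uniformly consistent prior.

\subsection{Proof of Proposition~\ref{prop:functional}}

The class $\F$ is the unit ball for the kernel $\Gamma(x,x')=\langle x,x'\rangle$. The map $x\mapsto\Gamma(x,\cdot)$ is an isometry, and $\X$ contains an infinite orthonormal sequence. So Condition~NC holds.

\subsection{Proof of Proposition~\ref{prop:shape}}

The functions $f_j(x)=\max\{0,1-2^jx\}$ are non-increasing and convex. At $x=2^{-j-1}$, we have $f_j(x)=1/2$ and $f_l(x)=0$ for all $l>j$. Hence neither of the first two classes is totally bounded. Distinct indicators are at distance 1, so the third is not totally bounded either. Apply Theorem~\ref{thm:iff}.

\end{document}
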